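# Optimal Design of Neyman-Pearson Classifiers for VC Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose a class of VC dimension $d$ is known to contain a classifier with false positive probability at most $\alpha$ and false negative probability at most $\beta$. Which pairs of error probabilities can be guaranteed from $n_0$ negative and $n_1$ positive examples? We answer this for all $\alpha,\beta,n_0,n_1$, up to a universal constant factor in the sample sizes and a relative error of $2^{-d/10}$ in the error probabilities. The answer is worst case over classes, at fixed confidence and for $d$ above an absolute constant. The learner may return a randomized classifier outside the class.

The attainable region is described by one statistic of a $2\times2$ table. It gives the best guarantee for every monotone performance measure with closed convex sublevel sets, including the Neyman-Pearson (NP) score and the strict NP constraint. When $\beta$ is unknown, we give a rule that meets the constraint $\alpha$ with high probability and has excess false negative probability $O(\sqrt{d/(\alpha n_0)+d/n_1})$, with no logarithmic factor.

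## 1 Introduction

A classifier makes two kinds of error, and the NP paradigm keeps separate accounts of them. Scott [1] proposed scalar measures for comparing classifiers in this setting. One family is
$$\mathcal E^\kappa(f)=\kappa(R_0(f)-\alpha)_++R_1(f),$$
where $R_0$ and $R_1$ are the false positive and false negative probabilities. The choice $\kappa=1/\alpha$ is the *NP score* $\mathcal E$, and $\kappa=\infty$ enforces the constraint strictly. He then asked how a learning rule should be designed once a measure has been chosen.

His rules rest on uniform convergence. For a class of VC dimension $d$, they bound the excess NP score by a multiple of
$$\frac1\alpha\sqrt{\frac{d\log n_0}{n_0}}+\sqrt{\frac{d\log n_1}{n_1}}. \tag{1}$$
This leaves open what the best design can achieve. The question matters most in the situations that motivate the paradigm: a small $\alpha$, very unequal samples, and very different tolerances for the two errors.

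We determine the whole region of error pairs that can be guaranteed. Each performance measure can then be minimized over that region.

The only obstacle turns out to be the following. Imagine a set of patterns with probability $s_0$ under class 0 and $s_1$ under class 1, on which the learner cannot tell the classes apart. Its errors then satisfy $R_0/s_0+R_1/s_1\ge1$. A member of the class may do better on this *overlap* by using structure that the sample fails to reveal. We compute the VC dimension needed to conceal such structure. We then show that every target not excluded in this way is attainable.

Section 2 states the results, Section 3 describes the learning rules, and Section 4 treats an unknown benchmark. Section 5 lists limitations. Proofs are in the appendix.

## 2 Main Results

We observe independent iid samples of sizes $n_0,n_1\ge1$ from arbitrary distributions $\mathbf P_0,\mathbf P_1$ on $\mathcal X$. This is the conditional sampling plan of [1]; the upper bounds extend to the joint plan by conditioning.

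A randomized classifier is a function $g:\mathcal X\to[0,1]$, with $R_0(g)=\mathbf P_0g$ and $R_1(g)=\mathbf P_1(1-g)$. Let $\mathcal F$ be a class of $\{0,1\}$-valued classifiers of VC dimension at most $d$, where $d\ge1$. We make the usual measurability assumptions, for which countability of $\mathcal F$ suffices. The letters $c,C$ denote positive universal constants that may change between occurrences, and
$$D=d+\log(1/\delta),\qquad 0<\delta<1.$$

Fix a *benchmark* $(\alpha,\beta)\in[0,1]^2$. We say that the benchmark *holds* if some $f\in\mathcal F$ has $R_0(f)\le\alpha$ and $R_1(f)\le\beta$. Until Section 4, learning rules are given $\alpha$ and $\beta$.

**Definition 1.** A rule $\widehat f$ *attains* $r=(r_0,r_1)$ if, whenever the benchmark holds, $R_0(\widehat f)\le r_0$ and $R_1(\widehat f)\le r_1$ with probability at least $1-\delta$.

### 2.1 Comparing a target with the benchmark

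For an overlap $s=(s_0,s_1)\in(0,1]^2$, put
$$p_0=\frac{\alpha}{s_0},\qquad p_1=1-\frac{\beta}{s_1},\qquad \Delta(s)=(p_1-p_0)_+,\qquad N_y=n_ys_y.$$
If the benchmark classifier makes all its errors in the overlap, then $p_y$ is the fraction of class $y$ that it labels 1 there.

**Definition 2.** If $\Delta(s)=0$, let $\Gamma(s)=0$. Otherwise let
$$\Gamma(s)=\frac{N_0\,\mathrm{kl}(p_0,w)+N_1\,\mathrm{kl}(p_1,w)}{\log(1/u)},\qquad w=\frac{N_0p_0+N_1p_1}{N_0+N_1},\quad u=\min(w,1-w),$$
where $\mathrm{kl}$ is the relative entropy between Bernoulli laws.

The numerator is the log-likelihood ratio for independence in the expected table of class against decision. The next two theorems identify $\Gamma(s)$ as the VC dimension needed to conceal the benchmark classifier.

**Theorem 1.** *Let $\mathcal T\subset[0,1]^2$ be nonempty, compact and convex. Suppose that for every $s$ with $\Gamma(s)\le CD$, some $r\in\mathcal T$ satisfies $r_0/s_0+r_1/s_1\ge1$. Then for every class of VC dimension at most $d$, some rule attains a point of $\mathcal T$.*

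**Theorem 2.** *Suppose $d\ge C(\Gamma(s)+1)$. There is a finite class of VC dimension at most $d$ with the following property. For every rule, there are distributions for which the benchmark holds and, with probability at least $1/2$,*
$$\frac{R_0(\widehat f)}{s_0}+\frac{R_1(\widehat f)}{s_1}\ge1-2^{-d/10}\Delta(s).$$

For example, take a single target $(\alpha+e_0,\beta+e_1)$ with $e_0,e_1\ge0$, and set
$$d^*=\inf\left\{\Gamma(s):\frac{\alpha+e_0}{s_0}+\frac{\beta+e_1}{s_1}<1\right\}.$$

- If $CD<d^*$, the tolerances $(e_0,e_1)$ are attainable for every class.
- If $d>C(d^*+1)$ and $\delta<1/2$, the tolerances $(1-2^{-d/10})(e_0,e_1)$ are unattainable for some class.

Since $d^*$ is homogeneous of degree one in $(n_0,n_1)$, this gives the sample complexity up to a constant factor at every class proportion.

Now let $\psi(R_0,R_1)$ be any performance measure that is nondecreasing in each argument and has closed convex sublevel sets. The value $\infty$ is allowed. Examples are $\mathcal E^\kappa$, the min-max error, cost-sensitive risks, and one minus the F-measure at a given prevalence. Define
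$$\Psi(t)=\sup_{s:\,\Gamma(s)\le t}\ \min_{0\le z\le1}\psi\big(zs_0,(1-z)s_1\big).$$

**Corollary 1.** *For every class of VC dimension at most $d$, some rule attains a point at which $\psi\le\Psi(CD)$. Conversely, let $d\ge C$ and $\tau<\Psi(cd)$. There is such a class for which every rule fails in the following sense. Under some distributions satisfying the benchmark, with probability at least $1/2$, its error pair divided by $1-2^{-d/10}$ is coordinatewise at least a point at which $\psi>\tau$.*

*Proof.* Apply Theorem 1 to $\mathcal T=\{\psi\le\Psi(CD)\}$. Apply Theorem 2 to an $s$ that witnesses $\Psi(cd)>\tau$. □

### 2.2 Designing classifiers

Theorem 1 needs only two learning rules, their mirror images (obtained by exchanging the classes), and the constant classifiers. The first rule, NP-CLIP, allows a small relative increase in each error.

**Proposition 1.** *Let $\epsilon,\theta\in(0,1]$ and $L=d\log(e/\theta)+\log(1/\delta)$. Some rule attains*
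$$r_0=(1+\epsilon)\alpha+\frac{CL}{\epsilon n_0},\qquad r_1=(1+\epsilon\theta)\beta+\frac{CL}{\epsilon n_1}.$$

The logarithm depends only on the *ratio* $\theta$ of the two relative tolerances. It involves neither the sample sizes nor the error probabilities.

The second rule, NP-AMP, accepts a large relative increase in one error in order to protect the other.

**Proposition 2.** *Let $K\ge2$ and $H=D\log(2+n_1\beta/D)$. Some rule attains*
$$r_0=CK\Big(\alpha+\frac H{n_0}\Big),\qquad r_1=\beta+\frac C{n_1}\Big(D+\frac H{\log K}\Big).$$

### 2.3 Rates of convergence

Let $\mathcal R$ be the infimum of the numbers $x$ such that, for every class of VC dimension at most $d$, some rule has $\mathcal E^\kappa(\widehat f)\le\beta+x$ with probability at least $3/4$ whenever the benchmark holds.

**Corollary 2.** *Let $0<2\alpha\le1-\beta$, $1/\alpha\le\kappa\le\infty$ and $d\ge C$. The following hold with universal constants.*

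*(i) Put $b=\min(\beta,1-\beta)$ and $m=\min\{\alpha n_0/(1-\beta),\,n_1\}$. If $b>0$ and $mb\ge d\log(1/b)$, then*
$$\mathcal R\asymp\sqrt{\frac{d\,b\log(1/b)}m}.$$

*(ii) If $\beta=0$ and $2d\le\alpha n_0\le n_1$, then*
$$\mathcal R\asymp\frac d{\alpha n_0}\left(1+\frac{\log(\alpha n_0/d)}{\log(2n_1/(\alpha n_0))}\right).$$

Brief remarks:

- The level $\alpha$ enters only through $\alpha n_0$, and strict enforcement costs no more than the NP score, up to a constant.
- The factor $\log(1/b)$ is necessary. In particular, no rule can satisfy the logarithm-free bound of conventional classification [8] on each class separately.
- In (ii), additional *positive* examples remove a logarithm from a rate governed by the *negative* sample.

### 2.4 Relation to previous work

Cannon et al. [2] and Scott and Nowak [3] bounded the two excess errors by uniform convergence, and Scott [1] combined them into a single criterion. Rigollet and Tong [4] obtained strict control of $R_0$ for a convex relaxation. Kalan and Kpotufe [5] found the minimax rates, up to logarithms and at fixed $\alpha$, for rules that stay inside the class. Narasimhan et al. [6] gave consistent algorithms for general measures and constraints. None of these determines the joint dependence on $\alpha,\beta,n_0,n_1$ and the two tolerances.

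For the probability of error, Hanneke [7] found the optimal realizable rate. The closest result to ours is that of Mathiasen, Qian and Zhivotovskiy [8], who completed a program begun in [9]. They proved the optimal excess risk $O(\sqrt{L^*D/n}+D/n)$, where $L^*$ is the best error in the class. This controls one weighted sum of the two errors. Proposition 1 with $\theta=1$ gives the same rate, although their rule is deterministic and needs no benchmark. Theorems 1 and 2 describe the entire tradeoff.

We borrow several ideas:

- Bagging was shown to be optimal in the realizable case by Larsen [10].
- The comparison of a random half sample with its complement, on an arbitrary subset of the data, comes from [8].
- The conversion of leave-one-out bounds by two martingales is due to Aden-Ali et al. [11].
- Our hedging step is related to the use of disagreement regions in [12].
- NP-AMP enumerates labelings as in [13] and uses an asymmetric vote in the spirit of [14].

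## 3 The Learning Rules

### 3.1 NP-CLIP

Let $\epsilon\le1/8$, $\eta=e^{5\epsilon}-1\le1$ and $\gamma=\epsilon\theta/4$. Proposition 1 is obtained by running the rule with $\epsilon/16$ in place of $\epsilon$.

**The base rule.** Its input consists of integers $t=(t_0,t_1)$ and subsamples $T=(T_0,T_1)$. Put $\widehat{\mathbf P}_y\phi=(2/t_y)\sum_{x\in T_y}\phi(x)$, and let $\widehat R_y$ be the corresponding errors. Define
$$\nu(f)=\epsilon\max\big\{n_0(\widehat R_0(f)-(1+\epsilon)\alpha),\ n_1(\widehat R_1(f)-(1+\epsilon)\beta)\big\},$$
$$\mathcal F_T=\big\{f\in\mathcal F:\nu(f)\le\max(16L,\ \min\nolimits_{\mathcal F}\nu)\big\}.$$
The base rule returns a convex combination $g_T$ of functions $(1-\eta)f'+\eta\max(f',f'')$, with $f',f''\in\mathcal F_T$, such that
$$\widehat{\mathbf P}_1[f(1-g_T)]\le e^{-5\epsilon}\,\widehat{\mathbf P}_1[(1-f)g_T]\qquad\text{for all }f\in\mathcal F_T. \tag{2}$$
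It is chosen without regard to the order of the subsamples.

Such a combination exists by the minimax theorem, applied to the finitely many labelings of $T$. Indeed, against a distribution on $\mathcal F_T$ with mean function $v$, draw $f',f''$ independently from that distribution. This gives $g=v+\eta v(1-v)$, and $(1+\eta)v(1-g)\le(1-v)g$ pointwise.

**The output.** Let $\bar g_t=\mathbf E_Tg_T$, where $T_y$ retains each of the first $t_y-1$ examples of class $y$ independently with probability $1/2$. Let
$$\sigma(v)=\min\Big\{1,\frac{(v-\gamma)_+}{1-2\gamma}\Big\}.$$
Return the average $\widehat f$ of $\sigma(\bar g_t)$ over all $t$ with $n_y/2<t_y\le n_y$, $y=0,1$.

### 3.2 NP-AMP

Split each sample into three nearly equal parts. By the *coarse rule* we mean the rule of Proposition 1 with $\epsilon=\theta=1$, with its output rounded to $\{0,1\}$. Rounding at most doubles each error.

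1. Run the coarse rule on the first parts, obtaining $h$.
2. Let $S$ consist of the positive examples in the second part at which $h=0$. For each nonempty subset of $S$ cut out by $\mathcal F$, run the coarse rule with benchmark $(\alpha,0)$ on that subset and the second negative part. Take the maximum of the output and $h$. These functions, together with $h$, are the *experts*.
3. Discard experts whose false positive rate on the third negative part exceeds $C(\alpha+D/n_0)$. If none remain, return 0.
4. Give the remaining experts equal weights and process the third positive part $X_1,X_2,\ldots$. At step $i$, let $v_i$ be their weighted mean and $g_i=\min(1,Kv_i)$. If $g_i(X_i)<1$, multiply by $K$ the weight of every expert that labels $X_i$ as 1. Return the average of the $g_i$.

## 4 Practical Matters

In NP classification the user supplies $\alpha$ but rarely knows $\beta$. The worst-case rate is unaffected.

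**Corollary 3.** *Let $\alpha>0$, and suppose $\mathcal F_\alpha=\{f\in\mathcal F:R_0(f)\le\alpha\}$ is nonempty. There is a rule that is not given $\beta$ and satisfies, with probability at least $1-\delta$,*
$$R_0(\widehat f)\le\alpha,\qquad R_1(\widehat f)\le\inf_{\mathcal F_\alpha}R_1+C\sqrt{\frac D{\alpha n_0}+\frac D{n_1}}.$$

Compared with (1), this removes both logarithms, gains a factor $\sqrt\alpha$ in the first term, and enforces the constraint. By Corollary 2(i) with $\beta=1/2$, it is optimal at fixed confidence when $\alpha\le1/4$ and $C\le d\le c\min(\alpha n_0,n_1)$.

For a general measure $\psi$, run the rule of Corollary 1 on half the data for every benchmark $(i/n_0,j/n_1)$. On the other half, compute Bernstein upper confidence bounds for the errors of each candidate. Select the candidate whose bounds minimize $\psi$. If $r$ is the point attained for a fixed grid benchmark that holds, then with probability at least $1-2\delta$ the selected classifier has $\psi\le\psi(r')$, where
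$$r'_y=\min\Big\{1,\ r_y+C\sqrt{r_y\ell/n_y}+C\ell/n_y\Big\},\qquad \ell=\log\frac{n_0+n_1}\delta.$$
The added terms do not involve $d$. We do not claim that they are optimal.

## 5 Extensions

Three questions remain. Theorem 2 concerns the hardest class of a given dimension, and particular classes may admit larger regions. Our rules are not claimed to be computationally efficient. Finally, we have not determined the exact cost of an unknown benchmark for a general measure, or the optimal dependence on $\delta$ when $\log(1/\delta)\gg d$.

## A Proofs

A failure probability of $C\delta$ is reduced to $\delta$ by rescaling. We may assume in the upper bounds that each $n_y$ exceeds a constant, since otherwise a constant classifier attains the stated guarantee.

### A.1 Preliminary lemmas

Let $\varphi(x)=x\log x-x+1$.

**Lemma 1.** *For $0<w\le1/2$ and $p\in[0,1]$,*
$$w\varphi(p/w)\le\mathrm{kl}(p,w)\le5w\varphi(p/w). \tag{3}$$
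*If $\Delta=\Delta(s)>0$ and $Q=\Delta N_0N_1/(N_0+N_1)$, then*
$$\Gamma(s)\le13\,Q\,\frac{\log(1+\Delta/u)}{\log(1/u)}. \tag{4}$$

*Proof.* We have
$$\mathrm{kl}(p,w)=w\varphi\Big(\frac pw\Big)+(1-w)\varphi\Big(\frac{1-p}{1-w}\Big),\qquad \frac{(x-1)^2}{2\max(x,1)}\le\varphi(x)\le(x-1)^2.$$
The first summand is at least $(p-w)^2/2$, and the second is at most $2(p-w)^2$. This gives (3).

For (4), assume by symmetry that $u=w$. Note that $Q=N_0(w-p_0)=N_1(p_1-w)$. Use $\varphi(x)\le(x-1)^2$ for class 0 and $\varphi(x)\le(x-1)\log x$ for class 1. The numerator of $\Gamma$ is then at most
$$5Q\big[\min(1,\Delta/w)+\log(1+\Delta/w)\big]\le13Q\log(1+\Delta/w).\qquad□$$

**Lemma 2.** *Let $U_i\in[0,1]$ be a finite adapted sequence with conditional means $\mu_i$, and let $0<a\le1$. With probability at least $1-2\delta$, each of $\sum U_i$ and $\sum\mu_i$ is at most $e^a$ times the other plus $C\log(1/\delta)/a$.*

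*Proof.* By convexity, $\exp(x\sum U_i-(e^x-1)\sum\mu_i)$ is a supermartingale for every real $x$. Apply Markov's inequality at $x=\pm a$. □

**Lemma 3.** *Fix points $x_1,\ldots,x_t$ and a class $\mathcal H$ of VC dimension $O(d)$. Let $T$ be a uniformly random subset of the indices, and let $g_T\in\operatorname{conv}\mathcal H$ depend arbitrarily on $T$. Put*
$$O_i=\mathbf E[g_T(x_i)\mid i\notin T],\qquad J_i=\mathbf E[g_T(x_i)\mid i\in T].$$
*For $\epsilon,\theta\in(0,1]$, $\gamma=\epsilon\theta/4$, and every index set $B$,*
$$\sum_BO_i\le e^\epsilon\sum_BJ_i+\gamma|B|+\frac{Cd\log(e/\theta)}\epsilon.$$
*The same holds with $O$ and $J$ exchanged.*

*Proof.* Let $\xi_i=1$ if $i\in T$ and $-1$ otherwise. Let $Z_r$ be the supremum of $|\sum_B\xi_ih(x_i)|$ over $h\in\mathcal H\cup\{0\}$ with $\sum_Bh(x_i)\le r$.

By Haussler's bound [15], the restriction of $\mathcal H$ to $B$ has Euclidean covering number at most $(C|B|/\rho^2)^{Cd}$ at radius $\rho\le\sqrt{|B|}$. Dudley's entropy inequality, in its subgaussian tail form [16, Section 8.1], therefore gives
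$$(\mathbf EZ_r^4)^{1/4}\le C\sqrt{dr\log(e+|B|/r)}.$$
Set $\ell=d\log(e/\theta)$ and $r_j=2^j(\theta|B|+\ell/\epsilon^2)$. Using $(z-a)_+\le z^4/a^3$, we obtain
$$\begin{aligned}
\mathbf E\sup_h\Big(\Big|\sum_B\xi_ih(x_i)\Big|-\epsilon\sum_Bh(x_i)\Big)
&\le\mathbf EZ_{r_0}+\sum_{j\ge1}\mathbf E(Z_{r_j}-\epsilon r_{j-1})_+\\
&\le C\sqrt{\ell r_0}+\frac{C\ell^2}{\epsilon^3r_0}\le\epsilon\theta|B|+\frac{C\ell}\epsilon.
\end{aligned}$$
By convexity, this also holds over $\operatorname{conv}\mathcal H$. Now $J_i-O_i=2\mathbf E\xi_ig_T(x_i)$ and $J_i+O_i=2\mathbf Eg_T(x_i)$. Applying the bound with $\epsilon/3$ and $\theta/4$ gives
$$\Big|\sum_B(J_i-O_i)\Big|\le\frac\epsilon3\sum_B(J_i+O_i)+\frac{\epsilon\theta}6|B|+\frac{C\ell}\epsilon.$$
Rearranging proves both claims. □

### A.2 Proof of Proposition 1

Fix $f\in\mathcal F$ meeting the benchmark, and take $\epsilon\le1/8$ as in Section 3.1. Write $\zeta_y$ for any term of the form $CL/(\epsilon n_y)$.

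When analyzing class $y$, denote its examples by $X_i$. Draw $T_y$ from the first $t_y$ of them, while $T_{1-y}$ is still drawn from the first $t_{1-y}-1$ examples of the other class. Let $O_{t,i}$ and $J_{t,i}$ be the quantities of Lemma 3, after averaging over $T_{1-y}$. Let $\overline{\mathbf E}$ denote the average over $t$ and $T$ with the samples fixed.

**Step 1: from true errors to leave-one-out errors.** Fix a function $F(x,v)$ with values in $[0,2]$. We claim that with probability at least $1-4\delta$, each of
$$\operatorname{avg}_t\mathbf P_yF(\cdot,\bar g_t(\cdot))\qquad\text{and}\qquad\operatorname{avg}_t\frac1{t_y}\sum_{i\le t_y}F(X_i,O_{t,i}) \tag{5}$$
is at most $e^\epsilon$ times the other plus $\zeta_y$.

Condition on the other sample. Let $U_\tau$ be the average of $F(X_\tau,\bar g_t(X_\tau))$ over $t$ with $t_y=\tau$. In the forward filtration, the conditional means of the $U_\tau$ average to the first quantity in (5).

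Next let $\tau$ decrease, and condition on the unordered collection $\{X_1,\ldots,X_\tau\}$ together with all later examples. The sequence is adapted to this filtration, because $\bar g_t$ is symmetric in the first $\tau-1$ examples. By exchangeability, the conditional means now average to the second quantity. Two applications of Lemma 2 to $U_\tau/2$, with $a=\epsilon/2$, prove the claim.

**Step 2: from leave-one-out errors to training errors.** Maxima of two members of $\mathcal F$ form a class of VC dimension $O(d)$, by Sauer's lemma. Thus Lemma 3 applies to $g_T$ and to $1-g_T$. We use
$$\sigma(v)\le e^\epsilon(v-\gamma)_+,\qquad1-\sigma(v)=\sigma(1-v),\qquad v\le\sigma(v)+\gamma,$$
and the identity $t_y^{-1}\sum_i\phi(X_i)J_{t,i}=\mathbf E_T\widehat{\mathbf P}_y[\phi g_T]$.

For class 0, take $B=\{i:O_{t,i}>\gamma\}$. The clipping cancels the term $\gamma|B|$ in Lemma 3, and Step 1 gives
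$$R_0(\widehat f)\le e^{3\epsilon}\,\overline{\mathbf E}\widehat R_0(g_T)+\zeta_0. \tag{6}$$
For class 1, apply the same argument to $1-g_T$ with $B=\{i:f(X_i)=1,\ 1-O_{t,i}>\gamma\}$:
$$\mathbf P_1[f(1-\widehat f)]\le e^{3\epsilon}\,\overline{\mathbf E}\widehat{\mathbf P}_1[f(1-g_T)]+\zeta_1. \tag{7}$$
Finally, use the exchanged form of Lemma 3 with $B=\{i:f(X_i)=0\}$, and Step 1 with $F(x,v)=(1-f(x))(\sigma(v)+2\gamma)$:
$$e^{-2\epsilon}\,\overline{\mathbf E}\widehat{\mathbf P}_1[(1-f)g_T]\le\mathbf P_1[(1-f)\widehat f\,]+2\gamma\beta+\zeta_1. \tag{8}$$

**Step 3: the training errors.** Let
$$V=\epsilon\max_yn_y\big(|\widehat R_y(f)-R_y(f)|-\epsilon R_y(f)\big)_+.$$
Over the sample and the subsampling, the number $Z$ of errors of $f$ in $T_y$ is binomial, with mean within $1/2$ of $t_yR_y(f)/2$. Also $\mathbf Ee^{\pm\epsilon(Z-\mathbf EZ)}\le e^{\epsilon^2\mathbf EZ}$ and $2n_y/t_y\le4$. Hence $\mathbf Ee^{V/4}\le6$.

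By Markov's inequality, $\overline{\mathbf E}e^{V/4}\le6/\delta$ with probability at least $1-\delta$. In that event,
$$\overline{\mathbf E}V\le CL,\qquad\overline{\mathbf E}\,\mathbb I_{V>16L}\le\theta/2. \tag{9}$$
Since $\nu(f)\le V$, every member of $\mathcal F_T$ has $\nu\le16L+V$. The form of $g_T$ then implies
$$\widehat R_0(g_T)\le e^{5\epsilon}\Big((1+\epsilon)\alpha+\frac{16L+V}{\epsilon n_0}\Big),\qquad\widehat R_1(g_T)\le(1+\epsilon)\beta+\frac{16L+V}{\epsilon n_1}.$$
With (6) and (9), this gives $R_0(\widehat f)\le e^{9\epsilon}\alpha+\zeta_0$.

For class 1, let $A=\widehat{\mathbf P}_1[f(1-g_T)]-e^{-5\epsilon}\widehat{\mathbf P}_1[(1-f)g_T]$. If $V\le16L$, then $f\in\mathcal F_T$, and $A\le0$ by (2). In all cases,
$$A\le\widehat R_1(g_T)-e^{-5\epsilon}\widehat R_1(f)\le\beta-R_1(f)+7\epsilon\beta+\frac{16L+2V}{\epsilon n_1}.$$
By (9), $\overline{\mathbf E}A\le(\theta/2)(\beta-R_1(f)+7\epsilon\beta)+\zeta_1$. Combining (7) and (8), and using $e^{3\epsilon}<2$, we find
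$$\begin{aligned}
R_1(\widehat f)&=R_1(f)+\mathbf P_1[f(1-\widehat f)]-\mathbf P_1[(1-f)\widehat f\,]\\
&\le R_1(f)+e^{3\epsilon}\overline{\mathbf E}A+2\gamma\beta+\zeta_1\le(1+8\epsilon\theta)\beta+\zeta_1.
\end{aligned}$$
Replacing $\epsilon$ by $\epsilon/16$ completes the proof. □

### A.3 Proof of Proposition 2

We may assume $K\ge e^4$, at the cost of changing constants. Fix $f$ meeting the benchmark. Each probabilistic assertion below fails with probability $O(\delta)$.

By Proposition 1, $R_0(h)\le C(\alpha+D/n_0)$ and $R_1(h)\le C(\beta+D/n_1)$. Chernoff's bound gives $|S|\le C(n_1\beta+D)$. By Sauer's lemma, there are at most $e^{CH}$ experts.

We claim that some expert $h^*$ satisfies
$$R_0(h^*)\le C(\alpha+D/n_0),\qquad R_1(h^*)\le\beta+CD/n_1. \tag{10}$$
Let $\mu=\mathbf P_1(h=0,f=1)$. If $n_1\mu\le CD$, take $h^*=h$. Otherwise the subset of $S$ cut out by $f$ has at least $cn_1\mu$ points. Given its size, it is an iid sample from $\mathbf P_1(\cdot\mid h=0,f=1)$, a distribution for which the benchmark $(\alpha,0)$ holds. The coarse rule misses at most a fraction $CD/(n_1\mu)$ of that distribution. This proves (10).

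By Chernoff's bound and a union bound, $h^*$ survives step 3 and every survivor has $R_0\le C(\alpha+H/n_0)$. Since $g_i\le Kv_i$, the bound on $R_0(\widehat f)$ follows.

Let $M$ count the steps with $h^*(X_i)=1$ and $g_i(X_i)<1$, and let $G=\sum_i(1-h^*(X_i))g_i(X_i)$. An update increases the logarithm of the total weight by at most $Kv_i(X_i)=g_i(X_i)$. The weight of $h^*$ is multiplied by $K^M$. Hence $M\log K\le CH+M+G$, so
$$\sum_ih^*(X_i)(1-g_i(X_i))\le M\le\frac{CH}{\log K}+\frac G3.$$
Apply Lemma 2 with $a=1/2$ to both sums. Since $e/3<1$,
$$\mathbf P_1[h^*(1-\widehat f)]\le\mathbf P_1[(1-h^*)\widehat f\,]+\frac C{n_1}\Big(D+\frac H{\log K}\Big).$$
Together with (10), this is the bound on $R_1(\widehat f)$. □

### A.4 Proof of Theorem 1

Let $\mathcal S$ consist of $(0,1)$, $(1,0)$, and the points of the unit square given by Propositions 1 and 2 and their mirror images. This set is compact, because the points leave the square as $\epsilon\to0$, $\theta\to0$ or $K\to\infty$.

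**Lemma 4.** *There is a universal $C_0$ such that, if $\Gamma(s)>C_0D$, some $r\in\mathcal S$ has $r_0/s_0+r_1/s_1<1$.*

*Proof.* By symmetry, assume $w\le1/2$. Put $\lambda=\Delta/w$ and $\ell=\log(1/w)$. By (4),
$$D\ell\le13Q\log(1+\lambda)/C_0. \tag{11}$$
Note that $Q\le\Delta\min(N_0,N_1)$ and $p_0\le w$. We choose a large constant $\lambda_0\ge4$ first, and then $C_0$.

*Case $\lambda\le\lambda_0$.* Use Proposition 1 with $\epsilon=\min(1,\lambda)/4$ and $\theta=w$. Then $L\le3D\ell\le C\lambda_0\epsilon Q/C_0$ and $\epsilon w\le\Delta/4$. Consequently
$$\frac{r_0}{s_0}+\frac{r_1}{s_1}\le1-\Delta+2\epsilon w+\frac{C\lambda_0\Delta}{C_0}<1$$
when $C_0$ is large.

*Case $\lambda>\lambda_0$.* Here
$$(\lambda-1)wN_1\le Q\le N_0w,\qquad\ell\ge\log\lambda,\qquad n_1\beta\le N_1.$$
Let $a=52/C_0+2/\lambda_0$. From (11) we get $D\le aQ$ and
$$H\le D\log(2+N_1/D)\le2D\ell+wN_1\le aQ\log\lambda.$$
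Proposition 2 with $K=\sqrt\lambda$ gives
$$\frac{r_0}{s_0}\le C\Delta\frac{1+a\log\lambda}{\sqrt\lambda},\qquad\frac{r_1}{s_1}\le1-p_1+Ca\Delta.$$
Since $p_1\ge\Delta$, the sum is less than 1 when $\lambda_0$ and $C_0$ are large.

In both cases $r_y<s_y\le1$, so $r\in\mathcal S$. □

Let $\mathcal K=\operatorname{conv}\mathcal S+[0,\infty)^2$, a closed convex set. By Carathéodory's theorem, each of its points is attained, with failure probability $3\delta$, by averaging the outputs of three rules. It suffices to show that $\mathcal K$ meets $\mathcal T$.

Suppose not. Strict separation gives a vector $v\ge0$ with
$$v\cdot r<\mu:=\min_{r'\in\mathcal K}v\cdot r'\qquad\text{for all }r\in\mathcal T.$$
Then $0<\mu\le\min(v_0,v_1)$, so $s_y=\mu/v_y$ defines an overlap. Every point of $\mathcal S$ has $r_0/s_0+r_1/s_1\ge1$, and hence $\Gamma(s)\le C_0D$ by Lemma 4. Every point of $\mathcal T$ has $r_0/s_0+r_1/s_1<1$. This contradicts the hypothesis. □

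### A.5 Proof of Theorem 2

In every construction, $\mathbf P_y$ puts mass $1-s_y$ on a point $x_y$ that all members of $\mathcal F$ label $y$.

If $\Delta=0$, give both classes the same conditional distribution on the rest of the space. Let $f$ label a fraction $\min(1,p_0)$ of it as 1. The benchmark holds, and every classifier has $R_0/s_0+R_1/s_1\ge1$.

Now suppose $\Delta>0$ and, by symmetry, $w\le1/2$. We conceal $f$ among the hyperplanes of finite vector spaces. Two fields are used in order to match the density $w$ exactly.

**The class.** Let $q_1$ be the largest power of 2 not exceeding $1/w$, and let $q_2=2q_1$ and $w_j=1/q_j$. Choose convex weights with $\mu_1w_1+\mu_2w_2=w$. Let $k=\lfloor d/2\rfloor$, and let the overlap be the disjoint union of $\mathbb F_{q_1}^k$ and $\mathbb F_{q_2}^k$.

The class consists of the indicators of $\{x_1\}\cup W_1\cup W_2$, where $W_j$ is a linear hyperplane in the $j$th space. Hyperplanes cannot shatter a linearly dependent set, so the VC dimension is at most $2k\le d$.

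**The distributions.** Set
$$p_{0j}=\frac{p_0w_j}w,\qquad1-p_{1j}=\frac{(1-p_1)(1-w_j)}{1-w}.$$
Then $0\le p_{0j}\le w_j\le p_{1j}\le1$ and $\sum_j\mu_jp_{yj}=p_y$.

Under $\mathbf P_y$, the $j$th space has mass $s_y\mu_j$. A fraction $p_{yj}$ of that mass is uniform on $W_j$, and the rest is uniform on its complement. The corresponding classifier has errors exactly $(\alpha,\beta)$.

We have $w_j\le\min(2w,1/2)$, $p_{0j}/w_j=p_0/w$, and $0\le p_{1j}/w_j-1\le4(p_1/w-1)$. Also $\varphi(1+4x)\le16\varphi(1+x)$ for $x\ge0$. Thus (3) gives $\mathrm{kl}(p_{yj},w_j)\le160\,\mathrm{kl}(p_y,w)$.

Draw $W_1,W_2$ independently and uniformly. Compare the sample with the reference law that is uniform within each space. This bounds its mutual information with $(W_1,W_2)$ by
$$I\le\sum_{y,j}N_y\mu_j\mathrm{kl}(p_{yj},w_j)\le160\,\Gamma(s)\log(1/w)\le320\,\Gamma(s)\log q_1. \tag{12}$$

**Few hyperplanes are useful to a given classifier.** For a classifier $g$, let $\rho(g,W)$ be its mean on $W$ minus its mean on the complement of $W$ in the same space. Then
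$$\frac{R_0(g)}{s_0}+\frac{R_1(g)}{s_1}\ge1-\sum_j\mu_j(p_{1j}-p_{0j})\rho(g,W_j). \tag{13}$$
Under the uniform law on $\mathbb F_q^k$, indicators of distinct hyperplanes are pairwise independent, and $\rho(g,W)=\operatorname{Cov}(g,\mathbb I_W)/\operatorname{Var}(\mathbb I_W)$. Bessel's inequality gives $\sum_W\rho(g,W)^2\le q$. Hence at most $q^{1+k/2}$ hyperplanes have $\rho>2^{-k/4}$, out of at least $q^{k-1}$.

Fano's inequality for lists states that a list of at most $M$ candidates contains a uniform parameter with $N$ possible values with probability at most $(I+\log2)/\log(N/M)$. By (12), for $j=1,2$,
$$\Pr\big(\rho(\widehat f,W_j)>2^{-k/4}\big)\le\frac{320\,\Gamma(s)+1}{k/2-2}\le\frac14.$$
With probability at least $1/2$, the right side of (13) is therefore at least $1-2^{-k/4}\Delta\ge1-2^{-d/10}\Delta$. The same is true for some fixed $(W_1,W_2)$. □

### A.6 Proof of Corollary 2

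**Upper bounds.** Suppose a rule attains $((1+a_0)\alpha,\ \beta+a_1)$. Dividing its output by $1+a_0$ gives $R_0\le\alpha$ and
$$R_1\le\beta+a_1+(1-\beta)a_0.$$

For (i), take $\theta=b$ and $\epsilon=\sqrt{d\log(1/b)/(mb)}$. Use Proposition 1 if $\beta\ge1/2$, and its mirror image otherwise. The excess is at most $2\epsilon b+Cd\log(1/b)/(\epsilon m)\le C\epsilon b$.

For (ii), put $a=\alpha n_0$ and use the mirror image of Proposition 2 with $K=2\sqrt{n_1/a}$. Here $H\le Cd\log(a/d)$ and $K/n_1\le C/(a\log K)$, which gives the claim.

**Lower bounds.** For $0<\Delta\le(1-\beta)/2$, take $s=(\alpha/(1-\beta-\Delta),1)$. Then $\Delta(s)=\Delta$ and $Q\le2m\Delta$. If $\Gamma(s)\le cd$, Theorem 2 gives, with probability at least $1/2$,
$$\mathcal E^\kappa(\widehat f)\ge R_1(\widehat f)+\frac{R_0(\widehat f)-\alpha}{s_0}\ge\beta+\frac\Delta2.$$
Let $\Delta$ be a sufficiently small constant times the claimed rate. It remains to bound $\Gamma(s)$.

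In (i), $|u-b|\le\Delta\le b/2$. Thus (4) gives $\Gamma(s)\le Cm\Delta^2/(b\log(1/b))\le cd$.

In (ii), $a\le N_0\le2a$, $u=\Delta N_0/(N_0+n_1)$ and $\Delta\le\sqrt{d/a}$. Thus (4) gives
$$\Gamma(s)\le Ca\Delta\,\frac{\log(2n_1/a)}{\log(2n_1/a)+\log(a/d)}\le cd.\qquad□$$

### A.7 Proof of Corollary 3

Let $m=\min(\alpha n_0,n_1)$ and $\epsilon=\sqrt{D/m}$. If $\epsilon>c$, return 0. Otherwise split each sample in three.

On the first parts, let $g_j$ be the output of Proposition 1 with $\theta=1$ and benchmark $(\alpha,\min(1,j\epsilon))$, for $0\le j\le\lceil1/\epsilon\rceil$. Let $j^*$ be the least index whose benchmark holds. Then $j^*\epsilon\le\inf_{\mathcal F_\alpha}R_1+\epsilon$. With probability at least $1-\delta$, we have $\mathcal E(g_{j^*})\le(j^*+C)\epsilon$.

On the second parts, compute the plug-in scores $\tilde{\mathcal E}$. Select the least $j$ with $\tilde{\mathcal E}(g_j)\le(j+C_1)\epsilon$, and call the selected classifier $g$. Apply Bernstein's inequality to each $j\le j^*$ with failure probability $O(e^{-D(1+j^*-j)})$. These probabilities sum to $O(\delta)$. On the resulting event,
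$$|\tilde{\mathcal E}(g_j)-\mathcal E(g_j)|\le C\epsilon\sqrt{1+j^*-j}$$
whenever either score is bounded by a constant, since the corresponding false positive rate is then $O(\alpha)$. For large $C_1$ the index $j^*$ qualifies, so the selected $j$ is at most $j^*$ and
$$\mathcal E(g)\le\big(j+C_1+C\sqrt{1+j^*-j}\big)\epsilon\le(j^*+C)\epsilon.$$

The third negative part gives a confidence bound $U$ with $R_0(g)\le U\le R_0(g)+C\alpha\epsilon$. Return $\widehat f=\min(1,\alpha/U)\,g$. Then $R_0(\widehat f)\le\alpha$ and
$$R_1(\widehat f)\le R_1(g)+(U-\alpha)_+/\alpha\le\mathcal E(g)+C\epsilon.\qquad□$$
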